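# The Breaking Point of Relaxed Shocks: Minimax Estimation of Nonlinear Impulse Responses

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a structural innovation has bounded support, nonlinear impulse responses can be defined by *relaxing* the shock: the innovation $e$ is moved to $e+\delta\rho(e)$, where $\rho$ is a bump function. This paper asks how the choice of $\rho$ limits the precision with which responses can be estimated. We consider contracting nonlinear autoregressions with a Lipschitz shock density bounded away from zero, sub-Gaussian remaining shocks, a conditional mean of Hölder smoothness $s\ge1$, and a fixed horizon within the lag order. The minimax rate is $n^{-1/2}$ below the breaking point $\delta_*=1/\max|\rho'|$, is $n^{-(3s+1)/(6s+3)}$ at that point, and recovers to $\sqrt{\log n/n}$ above it. We derive the full transition between these regimes and the rate that is uniform in $\delta$. On intervals above the breaking point, we determine the studentized minimax uniform error up to $O(n^{-1/2})$. Every even $C^3$ relaxation function loses the root-$n$ rate strictly inside its compatibility range. A trapezoid with the same range distorts the shock less and keeps that rate.

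## 1 Introduction

In a nonlinear model, the unconditional impulse response is the mean effect of adding $\delta$ to a structural innovation (Gonçalves et al., 2021). If the innovation is bounded, this pushes some realizations out of its support. Ballarin (2025) resolves the difficulty by adding $\delta\rho(e)$ instead, where the *relaxation function* $\rho$ vanishes at the edges of the support. He proves that sieve estimates of the relaxed responses are consistent uniformly in $\delta$, without giving a rate. He recommends a smooth bump for $\rho$, made as square as the support permits, in order to keep the distortion of the shock small.

We ask whether this choice has a statistical cost. The maps $e\mapsto e+\delta\rho(e)$ are the characteristics of the inviscid Burgers equation, with $\delta$ as time, and they first cross at $\delta_*=1/\max|\rho'|$. At that shock size, the density of the shocked innovation develops a singularity of order $|x|^{-2/3}$. For larger shocks it has two singularities of order $|x|^{-1/2}$, which move with $\delta$. These are the cusp and the folds of Whitney (1955). Neither is square integrable.

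We work out the consequences for a general structural autoregression under Assumptions 1–3 below. For bump functions (Assumption 4), we obtain three results.

1. We find the minimax rate at each shock size, including sizes that drift toward $\delta_*$ (Theorem 4.1). Precision is not monotone in $\delta$: the hardest shocks lie in a window of width $n^{-2/(6s+3)}$ around $\delta_*$.
2. Over a range $[-\mathcal D,\mathcal D]$ containing $\delta_*$, the minimax uniform rate is $(\log n/n)^{(3s+1)/(6s+3)}$ (Theorem 4.2). No even $C^3$ relaxation function does better on a range containing its breaking point. The least distorting relaxation function, a trapezoid, has the rate $n^{-1/2}$.
3. On intervals above $\delta_*$, the error behaves like a log-correlated Gaussian field. The studentized minimax uniform error is
$$n^{-1/2}\Big(\tfrac{\sqrt2}{2s+1}\log n-\tfrac{3}{2\sqrt2}\log\log n+O(1)\Big),$$
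which also fixes the width of the narrowest honest confidence bands (Theorem 4.3).

A two-step sieve estimator attains all of these bounds. The lower bounds already hold in an additive model with an observed shock and Gaussian noise. Each of the four relaxation functions in Ballarin (2025) is used there at a shock size above its breaking point.

**Literature Review.** For pure shifts, Gonçalves et al. (2026) prove root-$n$ normality of a doubly robust local projection when the density ratio is bounded. Nikolaishvili (2026) allows unbounded ratios and obtains a functional Gaussian limit over shock sizes, provided that the scores have more than two moments. Kolesár and Plagborg-Møller (2025) treat infinitesimal shocks. The first two papers' conditions exclude the singular ratios studied here.

A relaxed shock is a modified treatment policy in the sense of Haneuse and Rotnitzky (2013). It is well known that a functional with an infinite efficiency bound has a slower rate; see Khan and Tamer (2010), and Mou et al. (2023) for minimax results. Schindl and Wasserman (2025) study the loss of precision as an intervention collapses to a point mass. In our setting the design density is bounded below and the intervention has no atom.

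Inverse square-root singularities also produce the pointwise rate $\sqrt{\log n/n}$ in Wicksell's problem (Groeneboom and Jongbloed, 1995; Gili et al., 2023). The $\log\log n$ term is the correction of Bramson (1978), which we use in the form proved by Acosta (2014).

Section 2 sets out the model and Section 3 the estimator. Section 4 states the results, Section 5 applies them to existing designs, and Section 6 concludes. Proofs are in the Appendix. We write $\|\cdot\|_r$ for the Lebesgue $L^r$ norm, $\mathrm{TV}$ for total variation, $x_+=\max(x,0)$ and $\log_+x=\log(x\vee1)$. The Hölder class of order $s$ is $\Lambda^s$, with $\Lambda^1$ the Lipschitz class.

## 2 Model Framework

### 2.1 General Model

Let $Z_t=(X_t,Y_t')'$ with $X_t$ scalar, and let $W_t=(1,Z_{t-1}',\dots,Z_{t-p}')'$. We use the block-recursive model of Ballarin (2025),
$$
\begin{aligned}
X_t&=\Pi_1'W_t+\epsilon_{1t},\\
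Y_t&=\mu_2+G_2(Y_{t-1},\dots,Y_{t-p},X_t,\dots,X_{t-p})+B_0^{21}\epsilon_{1t}+B_0^{22}\epsilon_{2t},
\end{aligned}\tag{1}
$$
without requiring $G_2$ to be additive. Write $e_t=\epsilon_{1t}$. Fix a horizon $h\le p$, let $V_t$ be the first component of $Y_{t+h}$, and set
$$m(e)=\mathbb E[V_t\mid e_t=e],\qquad \sigma^2(e)=\mathrm{Var}(V_t\mid e_t=e),\qquad U_t=V_t-m(e_t).$$
We observe $Z_{1-p},\dots,Z_{n+h}$. Fix constants $R$, $\gamma\in(0,1)$ and $s\ge1$.

**Assumption 1.** The $\epsilon_t=(\epsilon_{1t},\epsilon_{2t}')'$ are i.i.d. with mean zero, $\epsilon_{1t}$ is independent of $\epsilon_{2t}$, and $\mathbb E\exp(\|\epsilon_{2t}\|^2/R^2)\le2$. The shock $e_t$ has support $\mathcal E=[-c,c]$, on which its density $f$ is $R$-Lipschitz and satisfies $1/R\le f\le R$.

**Assumption 2.** $Z_t=\Phi(\epsilon_t,\epsilon_{t-1},\dots)$, where $\|\Phi(0)\|\le R$ and $\|\Phi(x)-\Phi(x')\|\le R\sum_{j\ge0}\gamma^j\|x_j-x_j'\|$. Moreover, $\lambda_{\min}(\mathbb E W_tW_t')\ge1/R$.

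**Assumption 3.** $\|m\|_{\Lambda^s(\mathcal E)}\le R$ and $\sigma^2\ge1/R$.

Assumption 2 is a pathwise contraction condition. It makes $m$ and $\sigma$ Lipschitz, so smoothness $s=1$ is automatic.

Let $\mathcal P$ be the class of models (1) that satisfy these assumptions. For lower bounds we use the subclass $\mathcal P_0$ given by
$$X_t=e_t,\qquad Y_t=(g(X_{t-h}),0,\dots,0)'+\epsilon_{2t},\qquad \|g\|_{\Lambda^s}\le1,\tag{2}$$
where $\epsilon_{2t}\sim N(0,\sigma_0^2I)$, and both $\sigma_0$ and $f\in\Lambda^s$ are fixed and known. Here $m=g$. We take $R$ large enough that $\mathcal P_0\subset\mathcal P$. This inclusion is the only use of $h\le p$.

### 2.2 Relaxed Shocks

A relaxation function is a map $\rho:\mathbb R\to[0,1]$ that vanishes outside $\mathcal E$ and attains the value one. We consider even, Lipschitz $\rho$ and put $T_\delta(e)=e+\delta\rho(e)$. Since $e_t$ is independent of all other innovations, the relaxed impulse response is
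$$\psi(\delta)=\mathbb E[m(T_\delta(e_t))-m(e_t)].$$
Define the *compatibility limit* and the *breaking point* by
$$\bar\delta=\inf_{e:\rho(e)>0}\frac{c-e}{\rho(e)},\qquad \delta_*=\frac1{\|\rho'\|_\infty}.$$
Then $T_\delta(\mathcal E)\subseteq\mathcal E$ exactly when $|\delta|\le\bar\delta$.

If $\rho\in C^1(\mathbb R)$, then
$$\delta_*<\bar\delta.\tag{3}$$
Indeed, $\rho(e)/(c-e)$ is the average of $-\rho'$ over $[e,c]$. It extends continuously to $\mathcal E$, and it is everywhere strictly below $\|\rho'\|_\infty$ because $\rho'(c)=0$.

**Assumption 4.** $\rho\in C^2(\mathbb R)$ is even. On $(0,c)$ it is $C^\infty$ with $\rho'<0$, and $\rho''$ has a single zero $e_*$ there, at which $\rho'''(e_*)>0$.

**Example 2.1 (Exponential bumps).** Ballarin (2025) uses $\rho(e)=\exp(1-1/(1-u))$ with $u=|e/c|^\alpha$. Let $\alpha\ge2$ and $\kappa=1-1/\alpha$. On $(0,c)$,
$$-\rho'=\frac{\alpha}{c}\,\frac{\rho\,u^\kappa}{(1-u)^2},\qquad u(1-u)^2\frac{d}{du}\log(-\rho')=\kappa+(1-2\kappa)u-(2-\kappa)u^2.\tag{4}$$
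The quadratic is concave, positive at $0$ and negative at $1$. It has one simple root in $(0,1)$, so Assumption 4 holds.

**Example 2.2 (Trapezoid).** For $\bar\delta\in(0,c]$, let $\rho^\circ(e)=\min\{1,(c-|e|)_+/\bar\delta\}$. Every relaxation function compatible with shocks $\pm\bar\delta$ satisfies $\rho\le\rho^\circ$. Thus $\rho^\circ$ is pointwise the closest to a pure shift. It has $\delta_*=\bar\delta$.

## 3 Estimation

Divide $\mathcal E$ into $K$ equal cells. Let $\mathcal S_K$ be the space of functions that are polynomials of degree at most $\lceil s\rceil-1$ on each cell.

(I) Regress $X_t$ on $W_t$ and round each coefficient to a multiple of $n^{-1/2}$. Let $\hat e_t$ be the resulting residuals, clipped to $\mathcal E$. If the shock is observed, set $\hat e_t=e_t$.

(II) Let $\hat m$ be the least squares fit of $V_t$ on $\hat e_t$ in $\mathcal S_K$.

The estimated response is
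$$\hat\psi(\delta)=\frac1n\sum_{t=1}^n\big[\hat m(T_\delta(\hat e_t))-\hat m(\hat e_t)\big].$$
This is a sieve local projection. The rounding is Le Cam's discretization device, which shortens the treatment of the generated regressor.

**Definition 3.1.** A sequence $r_n$ is the *minimax rate* on a set $D_n$ of shock sizes if two conditions hold. First, $\sup_{D_n}|\hat\psi-\psi|=O_P(r_n)$ uniformly over $\mathcal P$. Second, for some $\varepsilon>0$,
$$\liminf_n\ \inf_{\tilde\psi}\ \sup_{P\in\mathcal P_0}P\Big(\sup_{D_n}|\tilde\psi-\psi|\ge\varepsilon r_n\Big)>0,$$
where the infimum is over all estimators.

## 4 Impulse Response Analysis

### 4.1 A Single Shock Size

Put $\tau=|\delta|-\delta_*$ and
$$\bar\tau=|\tau|\vee K^{-2/3},\qquad \mathcal V_K(\delta)=\frac{1+\log_+(K\tau_+^{3/2})}{\sqrt{\bar\tau}}.$$

**Theorem 4.1.** *Let Assumptions 1–4 hold and $K\asymp n^{1/(2s+1)}$. For any sequence $\delta_n$ with $|\delta_n|$ in a compact subset of $(0,\bar\delta)$, the minimax rate at $\delta_n$ is $\sqrt{\mathcal V_K(\delta_n)/n}$. For fixed $\delta$, it is therefore*
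$$
n^{-1/2}\ \text{ if }0<|\delta|<\delta_*,\qquad n^{-\frac{3s+1}{6s+3}}\ \text{ if }|\delta|=\delta_*,\qquad \sqrt{\log n/n}\ \text{ if }\delta_*<|\delta|<\bar\delta.
$$

The cost is felt before the shock breaks. As $\delta\uparrow\delta_*$, the squared rate grows like $(\delta_*-\delta)^{-1/2}/n$ until $\delta$ enters the critical window.

### 4.2 Uniform Rates

**Theorem 4.2.** *Let Assumptions 1–3 hold, $0<\mathcal D<\bar\delta$ and $K\asymp(n/\log n)^{1/(2s+1)}$.*

*(i) Under Assumption 4, the minimax rate on $[-\mathcal D,\mathcal D]$ is $n^{-1/2}$ if $\mathcal D<\delta_*$. If $\mathcal D\ge\delta_*$, it is*
$$(\log n/n)^{\frac{3s+1}{6s+3}}.\tag{5}$$

*(ii) The lower bound (5) holds for every even relaxation function $\rho\in C^3(\mathbb R)$ and every $\mathcal D$ in the nonempty interval $[\delta_*,\bar\delta)$.*

*(iii) For the trapezoid $\rho^\circ$, the minimax rate on $[-\mathcal D,\mathcal D]$ is $n^{-1/2}$.*

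At the level of rates, there is thus no trade-off between distortion and precision. Replacing a bump by the trapezoid with the same $\bar\delta$ moves every shocked innovation weakly closer to $e+\delta$, and it restores the parametric rate.

### 4.3 Beyond the Breaking Point

For $\delta\in(\delta_*,\bar\delta)$, the equation $\delta\rho'(a)=-1$ has two solutions $a_1<e_*<a_2$. Let $x_\nu=T_\delta(a_\nu)$, and define
$$v(\delta)=\sum_{\nu=1}^2\frac{2f(a_\nu)^2\,\sigma^2(x_\nu)}{\delta\,|\rho''(a_\nu)|\,f(x_\nu)},\qquad M_n=\frac{\sqrt2}{2s+1}\log n-\frac{3}{2\sqrt2}\log\log n.$$
Negative shocks are handled by reflection.

**Theorem 4.3.** *Let Assumptions 1–4 hold and $K\asymp n^{1/(2s+1)}$. Let $D\subset(\delta_*,\bar\delta)$ be a compact interval of positive length, and write*
$$\mathcal L_n(\tilde\psi)=\sup_{\delta\in D}\sqrt{n/v(\delta)}\;|\tilde\psi(\delta)-\psi(\delta)|.$$

*(i) At finitely many distinct points of $D$, the variables $\sqrt{(2s+1)n/(v(\delta)\log n)}\,(\hat\psi(\delta)-\psi(\delta))$ converge jointly to independent standard normals.*

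*(ii) For every $u_n\to\infty$, $\ \inf_{P\in\mathcal P}P(\mathcal L_n(\hat\psi)\le M_n+u_n)\to1$.*

*(iii) For every $u_n\to\infty$, $\ \sup_{\tilde\psi}\inf_{P\in\mathcal P_0}P(\mathcal L_n(\tilde\psi)\le M_n-u_n)\to0$.*

Part (i) shows that the normalized error has no functional limit with continuous paths. Neither serial dependence nor the first step affects $v$ or $M_n$. Let $\hat v$ be obtained by replacing $f$ with the histogram of $\hat e_t$ on the $K$ cells, and $\sigma^2$ with the within-cell sample variance of $V_t$.

**Corollary 4.1.** *In the setting of Theorem 4.3, the band $\hat\psi\pm(M_n+u_n)\sqrt{\hat v/n}$ covers $\psi$ on $D$ with probability tending to one, uniformly over $\mathcal P$. Any band of half-width at most $(M_n-u_n)\sqrt{v/n}$ has worst-case coverage tending to zero.*

## 5 Implications for Applied Designs

The breaking point depends only on $\rho$. Equation (4) gives the following values for the designs in Ballarin (2025).

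| Design | $c$ | $\alpha$ | $\delta_*$ | Shock size used |
|---|---|---|---|---|
| DGPs 1–6 | 3 | 4 | 0.79 | 1 |
| DGP 7 | 5 | 3.9 | 1.34 | 2 |
| Monetary policy | 4 | 6 | 0.73 | 1 |
| Interest rate uncertainty | 0.25 | 8 | 0.035 | 0.039 |

This pattern follows from (3). Making the bump as square as possible brings $\bar\delta$ close to the shock of interest, which then exceeds $\delta_*$.

Two qualifications apply. The results are asymptotic, and $v(\delta)$ is small when few innovations fall on the shoulders of $\rho$. Also, our lower bounds concern classes that contain (2). They do not apply to narrower classes that exclude it.

## 6 Conclusion

The relaxation function determines the rate at which a relaxed response can be learned. Smooth choices break at a shock size that can be computed before seeing any data, whereas the trapezoid does not break inside its compatibility range. We have assumed that $s$ is known, and our bands have coverage tending to one. Adaptation to $s$ and bands with an exact nominal level remain open for this problem.

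## References

Acosta, J. (2014). Tightness of the recentered maximum of log-correlated Gaussian fields. *Electronic Journal of Probability* 19.

Ballarin, G. (2025). Impulse response analysis of structural nonlinear time series models. arXiv:2305.19089.

Bramson, M. (1978). Maximal displacement of branching Brownian motion. *Communications on Pure and Applied Mathematics* 31.

Chernozhukov, V., D. Chetverikov and K. Kato (2017). Central limit theorems and bootstrap in high dimensions. *Annals of Probability* 45.

Gili, F., G. Jongbloed and A. van der Vaart (2023). Adaptive and efficient isotonic estimation in Wicksell's problem. arXiv:2310.05463.

Gonçalves, S., A. M. Herrera, L. Kilian and E. Pesavento (2021). Impulse response analysis for structural dynamic models with nonlinear regressors. *Journal of Econometrics* 225.

Gonçalves, S., A. M. Herrera, L. Kilian, E. Pesavento and I. K. Holban (2026). Semiparametric local projections. arXiv:2606.13519.

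Groeneboom, P. and G. Jongbloed (1995). Isotonic estimation and rates of convergence in Wicksell's problem. *Annals of Statistics* 23.

Haneuse, S. and A. Rotnitzky (2013). Estimation of the effect of interventions that modify the received treatment. *Statistics in Medicine* 32.

Khan, S. and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.

Kolesár, M. and M. Plagborg-Møller (2025). Dynamic causal effects in a nonlinear world: the good, the bad, and the ugly. arXiv:2411.10415.

Mou, W., P. Ding, M. J. Wainwright and P. L. Bartlett (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

Nikolaishvili, G. (2026). Uniform inference on impulse response surfaces. arXiv:2612.32105.

Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Annals of Statistics* 36.

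Schindl, K. and L. Wasserman (2025). Causal geodesy: counterfactual estimation along the path between correlation and causation. arXiv:2508.08499.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Whitney, H. (1955). On singularities of mappings of Euclidean spaces I. *Annals of Mathematics* 62.

# APPENDIX

## A Proofs

**Notation.** All bounds are uniform over $\mathcal P$ and over $|\delta|\le\mathcal D<\bar\delta$. By reflection we take $\delta\ge0$. The constant $C$ and the polylogarithmic factor $\ell_n$ may change between lines. "With high probability" means with probability $1-O(n^{-A})$ for every $A$.

Let $q_\delta$ be the density of $T_\delta(e_t)$ and $w_\delta=q_\delta/f-1$, so that $\psi(\delta)=\int mw_\delta f$ and $\|w_\delta\|_1\le C$. Let $P_K$ be the $L^2(f)$ projection on $\mathcal S_K$, and $m_K=P_Km$. By equivalence of norms on polynomials, $P_K$ is bounded on $L^1$, $L^2$ and $L^\infty$, cell by cell. Likewise, for $g\in\mathcal S_K$,
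$$\|g\|_\infty\le C\sqrt K\|g\|_2\le CK\|g\|_1,\qquad \mathrm{TV}(g)\le CK\|g\|_1.\tag{A.1}$$
Taylor's theorem gives $\|m-m_K\|_\infty\le CK^{-s}$.

The *regular case* means that $\rho$ satisfies Assumption 4 or is the trapezoid, and that $\mathcal D<\delta_*$.

### A.1 The Shocked Density

**Lemma A.1.** *Under Assumption 4:*

*(i) if $u=|\delta-\delta'|+|y|\le1$, then $\|q_{\delta'}(\cdot-y)-q_\delta\|_1\le C\sqrt u\,(|\tau|\vee u^{2/3})^{-1/4}\le Cu^{1/3}$;*

*(ii) $\|w_\delta-P_Kw_\delta\|_1\le CK^{-1/2}\bar\tau^{-1/4}$ and $\|P_Kw_\delta\|_2^2\le C\mathcal V_K(\delta)\le CK^{1/3}$;*

*(iii) $|w_\delta|\le C$ on a fixed neighborhood of $\pm c$.*

*In the regular case, the bound in (i) is $Cu$, and moreover $\|w_\delta\|_\infty\le C$ and $\|w_\delta-P_Kw_\delta\|_1\le C/K$.*

**Proof.** Let $\lambda(\eta)$ be the length of $\{e\in\mathcal E:|T_\delta'(e)|\le\eta\}$. For $\eta<1/2$, this set is empty unless $\delta\ge\delta_*/2$, and it lies in a fixed compact subset of $(0,c)$. On that subset, $z=\mathrm{sgn}(e-e_*)\sqrt{\rho'(e)-\rho'(e_*)}$ is a smooth coordinate in which $T_\delta'=\delta z^2-\tau/\delta_*$. Hence
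$$\lambda(\eta)\le\frac{C\eta}{\sqrt{|\tau|\vee\eta}},\qquad \lambda(\eta)=0\ \text{ if }\ \eta<-\tau/\delta_*.\tag{A.2}$$
For $\eta\ge1/2$ the first bound is trivial, and the second always holds because $\min T_\delta'=-\tau/\delta_*$.

(i) We may assume that $u$ is small. Take $\eta=\sqrt u\,(|\tau|\vee u^{2/3})^{1/4}\ge u^{2/3}$. Put $b=(\delta'-\delta)\rho+y$ and $T^{(r)}=T_\delta+rb$ for $r\in[0,1]$.

The set $\{|T_\delta'|>\eta\}$ consists of at most three intervals. On each such interval $I$, the derivative $T^{(r)\prime}$ has constant sign, absolute value at least $\eta/2$, and at most three monotone pieces. So $bf/T^{(r)\prime}$ has supremum and variation at most $Cu/\eta$. For smooth $\phi$ with $|\phi|\le1$, integration by parts gives
$$\Big|\partial_r\int_I\phi(T^{(r)})f\Big|=\Big|\int_I(\phi\circ T^{(r)})'\,\frac{bf}{T^{(r)\prime}}\Big|\le\frac{Cu}{\eta}.$$
The $L^1$ distance is therefore at most $C\lambda(\eta)+Cu/\eta$, and (A.2) gives the claim.

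(ii) The $L^1$ distance from $q_\delta$ to its cell averages is at most $C\sup_{|y|\le2c/K}\|q_\delta(\cdot-y)-q_\delta\|_1$. Since $1/f$ is Lipschitz and $P_K$ reproduces step functions, the first bound follows from (i).

For the second, take $\eta=K^{-1/2}\bar\tau^{1/4}\in[K^{-2/3},\bar\tau]$. Split $q_\delta=q^{(1)}+q^{(2)}$ according to whether or not $|T_\delta'|>\eta$ at the preimage. By (A.1) and (A.2),
$$\|P_K(q^{(2)}/f)\|_2^2\le CK\lambda(\eta)^2\le C\bar\tau^{-1/2}.$$
Since $T_\delta$ has at most three monotone branches,
$$\|q^{(1)}\|_2^2\le3\int_{|T_\delta'|>\eta}\frac{f^2}{|T_\delta'|}\le C\int_\eta^\infty\frac{\lambda(r)}{r^2}\,dr.$$
The range $r\ge\bar\tau$ contributes at most $C\bar\tau^{-1/2}$. The remaining range is nonempty only if $|\tau|>K^{-2/3}$. It contributes at most $C|\tau|^{-1/2}$ if $\tau<0$, and at most $C\tau^{-1/2}\log(K\tau^{3/2})$ if $\tau>0$.

(iii) For $\delta<\bar\delta$, the only preimages of $\pm c$ are $\pm c$, where $T_\delta'=1$. The claim follows by compactness.

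In the regular case $T_\delta'\ge1/C$, and the same arguments apply with no excluded set. ∎

For $\delta$ in an interval $D$ as in Theorem 4.3, let $\chi_\delta=\sigma\sqrt f\,w_\delta/\sqrt{v(\delta)}$ on $\mathcal E$, and $\chi_\delta=0$ elsewhere.

**Lemma A.2.** *For $\delta\in D$, $\|P_Kw_\delta\|_\infty\le C\sqrt K$. If functions $g_\delta$ satisfy $\|g_\delta-\chi_\delta\|_1\le CK^{-1/2}$ and $\|g_\delta\|_\infty\le C\sqrt K$, then*
$$\int g_\delta g_{\delta'}=-\log(|\delta-\delta'|\vee K^{-1})+O(1),\qquad\delta,\delta'\in D.\tag{A.3}$$

**Proof.** The points $a_1$ and $a_2$ are a nondegenerate local maximum and minimum of $T_\delta$. A point at small distance $y$ from $x_\nu$, on the appropriate side, has two preimages near $a_\nu$. At each of them,
$$|T_\delta'|=\sqrt{2\delta|\rho''(a_\nu)|y}+O(y),\qquad f=f(a_\nu)+O(\sqrt y).$$
Preimages away from $a_1$ and $a_2$ contribute $O(1)$ to $q_\delta$. With $k_1(y)=|y|^{-1/2}\mathbb I\{y<0\}$ and $k_2(y)=k_1(-y)$, it follows that
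$$\chi_\delta(x)=\sum_{\nu=1}^2\alpha_\nu(\delta)\,k_\nu(x-x_\nu(\delta))+O(1)\quad\text{on }\mathcal E.\tag{A.4}$$
The $\alpha_\nu$ are Lipschitz, and $\alpha_1^2+\alpha_2^2=1$ by the definition of $v$. In particular, $|w_\delta|$ integrates to at most $CK^{-1/2}$ over any cell, which gives the first claim.

Define $\chi_\delta^K$ by capping each $k_\nu$ at $\sqrt K$ in (A.4). Then $\|g_\delta-\chi_\delta^K\|_1\le CK^{-1/2}$, and both functions are bounded by $C\sqrt K$. Hence $\int g_\delta g_{\delta'}=\int\chi_\delta^K\chi_{\delta'}^K+O(1)$.

In the last integral, terms involving the bounded remainder are $O(1)$. So are the mixed terms, because $\int k_1(x-y)k_2(x-y')\,dx\le\pi$. The $x_\nu$ stay away from $\pm c$, so the term pairing $k_\nu$ with itself is
$$\alpha_\nu(\delta)\alpha_\nu(\delta')\big[-\log\big(|x_\nu(\delta)-x_\nu(\delta')|\vee K^{-1}\big)+O(1)\big].$$
Finally, $dx_\nu/d\delta=\rho(a_\nu)$ is bounded away from zero, and $\sum_\nu\alpha_\nu(\delta)\alpha_\nu(\delta')=1+O(|\delta-\delta'|)$. ∎

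### A.2 Linearization

**Two reductions.** Let $L=\lceil\log^2n\rceil$. In $\Phi$, set the innovations at lags beyond $L$ to zero, and clip the coordinates of $\epsilon_2$ at $\pm\log n$. For every $A$, this changes $Z_t$ by $O(n^{-A})$ in $L^2$, and it changes $m$ and $\sigma$ by $O(n^{-A})$ uniformly. The Lipschitz bound in Assumption 2 is preserved. The truncated vectors $(e_t,V_t,W_t)$ are $(L+h+p)$-dependent and bounded by $C\log n$.

Splitting indices into residue classes, Bernstein's inequality gives the following. If $\xi_t$ is a centered function of the truncated vector, then a sum of $k\le n$ terms satisfies, with high probability,
$$\Big|\sum\xi_t\Big|\le\ell_n\Big(\sqrt{k\,\mathbb E\xi_t^2}+\sup|\xi_t|\Big).\tag{A.5}$$

Thus the first-step Gram matrix converges. As $W_te_t$ is a martingale difference, the rounded estimation error $\pi=\hat\Pi_1-\Pi_1$ is $O_P(n^{-1/2})$. Outside an event of arbitrarily small probability, $\pi$ takes one of a bounded number of nonrandom values. It therefore suffices to prove $O_P$ bounds for a nonrandom $\pi=O(n^{-1/2})$.

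For such $\pi$, the residual $\hat e_t$ is the clipped value of $e_t-\pi'W_t$, with $W_t$ independent of $e_t$. Truncation moves it across any given point with probability $O(n^{-A})$. All sample averages below consequently change by $O_P(n^{-A})$. From now on we use the truncated variables and omit these errors.

**Covariances.** For $k>h$, form $U_k^*$ from $U_k$ by replacing the innovations dated $h$ or earlier with independent copies. Then $\mathbb E[U_0U_k^*\mid e_0,e_k]=0$ and $\mathbb E[(U_k-U_k^*)^2\mid e_0,e_k]\le C\gamma^{2k}$. Using Cauchy–Schwarz also for $k\le h$, we get $|\mathbb E[U_0U_k\mid e_0,e_k]|\le C\gamma^k$ for all $k\ge1$. Hence, for $g,\tilde g\in\mathcal S_K$ and every $k$,
$$\frac1k\,\mathrm{Cov}\Big(\sum_{t\le k}g(e_t)U_t,\ \sum_{t\le k}\tilde g(e_t)U_t\Big)=\int g\tilde g\,\sigma^2f+O(\|g\|_1\|\tilde g\|_1).\tag{A.6}$$

Put $S_n(g)=n^{-1}\sum_{t\le n}g(e_t)U_t$. By Lemma A.1(i) and (A.1), suprema over $\delta$ of averages that are linear in $P_Kw_\delta$ may be restricted to a grid of mesh $n^{-10}$. We call this grid *the net*.

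**Lemma A.3.** *Let $n^{1/(2s+2)}\le K\le Cn^{1/3}$. Under Assumption 4, or in the regular case,*
$$\hat\psi(\delta)-\psi(\delta)=S_n(P_Kw_\delta)+O\big(K^{-s}\|w_\delta-P_Kw_\delta\|_1\big)+R_n(\delta),\qquad\sup_\delta|R_n(\delta)|=O_P(n^{-1/2}).$$

**Proof.** *Step 1: scores.* For $g\in\mathcal S_K$, let $\hat S_n(g)=n^{-1}\sum_tg(\hat e_t)(V_t-m_K(\hat e_t))$. Let $\|g\|_\partial$ be the supremum of $|g|$ on the two outer cells. Write $u=\pi'W_t$, so that $|u|\le\ell_nn^{-1/2}=o(1/K)$ and $\mathbb Eu^2\le C/n$.

Condition on all innovations except $e_t$. Then $V_t=V(e_t)$ for a Lipschitz function $V$. Substituting $x=e-u$ shows that the conditional mean of a summand differs from its value at $u=0$ by at most
$$C|u|(1+|V(0)|)(\|g\|_1+\|g\|_\partial).$$
At $u=0$, the unconditional mean is $\int g(m-m_K)f=0$. Therefore
$$|\mathbb E\hat S_n(g)|\le Cn^{-1/2}(\|g\|_1+\|g\|_\partial).\tag{A.7}$$

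The summands of $\hat S_n(g)-S_n(g)$ are
$$(g(\hat e_t)-g(e_t))(V_t-m_K(\hat e_t))+g(e_t)(m(e_t)-m_K(\hat e_t)).$$
Separating the cases in which $e_t$ and $\hat e_t$ do and do not share a cell gives
$$\mathbb E(g(\hat e_t)-g(e_t))^2\le C\,\mathbb E[K^2u^2+K|u|]\,\|g\|_2^2\le Cn^{-1/6}\|g\|_2^2.$$
Also $|m(e_t)-m_K(\hat e_t)|\le Cn^{-1/4}$. By (A.5), with high probability,
$$|\hat S_n(g)-\mathbb E\hat S_n(g)-S_n(g)|\le\ell_nn^{-7/12}\|g\|_2.\tag{A.8}$$

*Step 2: Gram matrix.* Let $b$ be an $L^2(f)$-orthonormal basis of $\mathcal S_K$, with each element supported on one cell. Then $\hat m-m_K=b'\hat\Sigma^{-1}\hat S_n(b)$, where $\hat\Sigma=n^{-1}\sum_tb(\hat e_t)b(\hat e_t)'$ is block diagonal.

On inner cells, $\hat e_t$ has density $f+O(n^{-1/2})$. By (A.5), all inner blocks are then within $\ell_n\sqrt{K/n}$ of the identity with high probability. The two outer blocks have an additional bias $O(Kn^{-1/2})=o(1)$. Equations (A.6)–(A.8) give $\|\hat S_n(b)\|=O_P(\sqrt{K/n})$.

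With $d_\delta=\int b\,w_\delta f$,
$$\int(\hat m-m_K)w_\delta f=\hat S_n(P_Kw_\delta)+d_\delta'(\hat\Sigma^{-1}-I)\hat S_n(b).$$
Since $\|d_\delta\|\le CK^{1/6}\le Cn^{1/18}$, the inner blocks contribute $O_P(\ell_nK^{7/6}/n)=o_P(n^{-1/2})$ to the last term. The outer coordinates of $d_\delta$ are $O(K^{-1/2})$ by Lemma A.1(iii), so the outer blocks also contribute $o_P(n^{-1/2})$. On the net, (A.7) and (A.8) give
$$|\hat S_n(P_Kw_\delta)-S_n(P_Kw_\delta)|\le Cn^{-1/2}+\ell_nn^{-19/36}.$$
The bias is $\int(m_K-m)w_\delta f=\int(m_K-m)(w_\delta-P_Kw_\delta)f$, which has the stated order.

*Step 3: averaging.* Let $F$ be the distribution function of $e_t$, and $\hat F$ the empirical distribution function of $\hat e_t$. Integration by parts and $\mathrm{TV}(\hat m\circ T_\delta)\le3\,\mathrm{TV}(\hat m)$ give
$$\Big|\hat\psi(\delta)-\int\hat m\,w_\delta f\Big|\le C\,\mathrm{TV}(\hat m)\,\|\hat F-F\|_\infty.$$
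Comparing $m_K$ with the step function of midpoint values of $m$, (A.1) yields $\mathrm{TV}(m_K)\le C$. Step 2 yields $\mathrm{TV}(\hat m-m_K)=O_P(K^{3/2}/\sqrt n)=O_P(1)$.

The indicators $\mathbb I\{\hat e_t\le x\}$ and $\mathbb I\{e_t\le x\}$ differ with probability $O(n^{-1/2})$. Apply (A.5) on a grid of mesh $1/n$, and use monotonicity and the Dvoretzky–Kiefer–Wolfowitz inequality. This gives $\|\hat F-F\|_\infty=O_P(n^{-1/2})$. ∎

**Blocking.** Form $N\asymp n^{3/4}$ blocks of length $\lfloor n^{1/4}\rfloor$, separated by gaps of length $L+h+p$. Let $\zeta_i(g)$ be the sum of $g(e_t)U_t$ over block $i$, divided by the square root of its length. The $\zeta_i$ are i.i.d. with covariance (A.6), and $|\zeta_i(g)|\le\ell_nn^{1/8}\|g\|_\infty$. Put $\mathbb G(g)=N^{-1/2}\sum_i\zeta_i(g)$.

By (A.5), the omitted observations contribute at most $\ell_nn^{-1/8}\|g\|_2$ to $\sqrt nS_n(g)$. Hence, uniformly in $\delta$,
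$$\sqrt n\,S_n(P_Kw_\delta)=\vartheta_n\mathbb G(P_Kw_\delta)+o_P(1),\qquad1\ge\vartheta_n\to1.\tag{A.9}$$
For $J$ functions $g_j\in\mathcal S_K$, Bernstein's maximal inequality gives
$$\mathbb E\max_j|\mathbb G(g_j)|\le C\max_j\|g_j\|_2\sqrt{\log2J}+\ell_nn^{-1/4}\max_j\|g_j\|_\infty\log2J.\tag{A.10}$$

### A.3 Theorem 4.1

For all lower bounds, we reveal the presample shocks in (2). The informative data are then $n'=n+p+h$ i.i.d. Gaussian regression pairs. Fix a smooth $\phi\ge0$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. The testing bounds we use are in Tsybakov (2009, Chapter 2).

**Proof of Theorem 4.1.** By (A.6) and Lemma A.1(ii), $\mathbb ES_n(P_Kw_\delta)^2\le C\mathcal V_K/n$. The bias in Lemma A.3 is at most $CK^{-s-1/2}\bar\tau^{-1/4}\le C\sqrt{\mathcal V_K/n}$. Since $\mathcal V_K\ge1/C$, the upper bound follows.

For the lower bound we test $g=0$ against a single $g$. The Kullback–Leibler divergence is at most $Cn\|g\|_2^2$. It is therefore enough to find, for a small fixed $\varepsilon$, a function with
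$$\|g\|_{\Lambda^s}\le1,\qquad n\|g\|_2^2\le C\varepsilon^2,\qquad\psi(\delta)\ge C^{-1}\varepsilon\sqrt{\mathcal V_K/n}.$$
If $\mathcal V_K$ is below a large constant, take $g(e)=\varepsilon n^{-1/2}e$.

Otherwise, put $J=1+\lfloor\log_2(1\vee K\tau_+^{3/2})\rfloor$ and $y_j=2^{-j}\bar\tau^{3/2}\ge1/K$ for $0\le j<J$. We choose a point $a$ as follows.

- If $\tau\le K^{-2/3}$, let $a=e_*$. Then $J=1$, and $|T_\delta'|\le C\bar\tau$ within distance $\sqrt{\bar\tau}$ of $a$.
- If $\tau>K^{-2/3}$, let $a=a_1$. Then $T_\delta'(a)=0$ and $|a-e_*|\le C\sqrt\tau$, so $|T_\delta''|\le C\sqrt\tau$ within distance $\sqrt\tau$ of $a$.

In both cases,
$$\mathbb P\big(|T_\delta(e_t)-T_\delta(a)|\le y_j\big)\ge C^{-1}\bar\tau^{-1/4}\sqrt{y_j}.$$
Take
$$g(x)=\frac{\varepsilon}{\sqrt{nJ}}\sum_{j<J}y_j^{-1/2}\,\phi\Big(\frac{x-T_\delta(a)}{y_j}\Big).$$
Its Hölder norm is at most $C\varepsilon n^{-1/2}K^{s+1/2}\le C\varepsilon$. Summands $j$ and $j'$ have inner product at most $C2^{-|j-j'|/2}$, so $n\|g\|_2^2\le C\varepsilon^2$. Finally,
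$$\psi(\delta)\ge\varepsilon(nJ)^{-1/2}\big(C^{-1}J\bar\tau^{-1/4}-C\big).$$
This has the required size, because $J\bar\tau^{-1/2}\asymp\mathcal V_K$ is large. ∎

### A.4 Theorem 4.2

**Proof of Theorem 4.2.** *Regular case.* Lemma A.1 gives $\|P_K(w_\delta-w_{\delta'})\|_2^2\le C|\delta-\delta'|$ and $\|P_Kw_\delta\|_\infty\le C$. Also $w_0=0$. Chain along dyadic grids down to the mesh of the net. By (A.10),
$$\mathbb E\sup_\delta|\mathbb G(P_Kw_\delta)|\le C\sum_{j\ge1}\sqrt{j2^{-j}}+\ell_nn^{-1/4}\le C.$$
The bias is $O(K^{-s-1})=o(n^{-1/2})$, so the rate $n^{-1/2}$ is attained. The alternative $g(e)=\varepsilon n^{-1/2}e$ gives the matching lower bound. This proves (iii) and the first part of (i).

*Upper bound for $\mathcal D\ge\delta_*$.* Here $\|P_Kw_\delta\|_2\le CK^{1/6}$ and $\|P_Kw_\delta\|_\infty\le CK^{2/3}\le Cn^{2/9}$. Applying (A.9) and (A.10) to the net gives
$$\sup_\delta|S_n(P_Kw_\delta)|=O_P\big(K^{1/6}\sqrt{\log n/n}\big).$$
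The bias is $O(K^{-s-1/3})$. Both terms have order (5).

*Lower bound for $\mathcal D\ge\delta_*$.* Let $e_*$ minimize $\rho'$. We use only that $\rho$ is $C^3$ near $e_*$, so the argument covers (i) and (ii). We have $\rho'(e_*)=-1/\delta_*$ and $\rho''(e_*)=0$. Also $\rho(e_*)>0$, since $\rho\ge0$ and $\rho'(e_*)\ne0$.

For $\delta\in[\delta_*-K^{-2/3},\delta_*]$, we have $|T_\delta'|\le CK^{-2/3}$ within distance $K^{-1/3}$ of $e_*$. Hence
$$\mathbb P\big(|T_\delta(e_t)-T_\delta(e_*)|\le1/K\big)\ge C^{-1}K^{-1/3}.$$
Choose $J\asymp K^{1/3}$ points $\delta_j$ in this interval, spaced $5/(K\rho(e_*))$ apart, and put
$$g_j(x)=\varepsilon K^{-s}\phi\big(K(x-T_{\delta_j}(e_*))\big).$$
These functions have disjoint supports, and Hölder norm at most one for small $\varepsilon$. Under $g_j$, $\psi(\delta_j)\ge C^{-1}\varepsilon K^{-s-1/3}$ for large $n$. Under $g=0$, $\psi\equiv0$.

Let $\Lambda_j$ be the likelihood ratio of $g_j$ against $g=0$. Then
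$$\mathbb E_0[\Lambda_j\Lambda_k]=\Big(\int e^{g_jg_k/\sigma_0^2}f\Big)^{n'}.$$
This equals one for $j\ne k$, and is at most $n^{C\varepsilon^2}$ for $j=k$. The uniform mixture therefore has $\chi^2$ divergence at most $n^{C\varepsilon^2}/J$ from $g=0$, which tends to zero for small $\varepsilon$. The two hypotheses cannot be distinguished, and the lower bound follows. ∎

### A.5 Theorem 4.3

We use two published results.

**(a)** (Acosta, 2014, Theorem 1.1.) Let $F$ be a centered Gaussian process on a fixed compact interval. Suppose that its covariance is $-\log(|\delta-\delta'|\vee K^{-1})+O(1)$, and that $\mathbb E(F(\delta)-F(\delta'))^2\le CK|\delta-\delta'|$ for $|\delta-\delta'|\le1/K$. Then, for large $K$ and all $u\ge0$,
$$\mathbb P\Big(\Big|\max F-\sqrt2\log K+\tfrac{3}{2\sqrt2}\log\log K\Big|\ge u\Big)\le C'e^{-u/C'},$$
where $C'$ depends only on the interval and the constants in the hypotheses.

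For $K\asymp n^{1/(2s+1)}$, applying this to $\pm F$ gives $\max|F|=M_n+O_P(1)$. On an equispaced grid of $K+1$ points the covariance condition alone suffices, because the linear interpolant then satisfies both conditions.

**(b)** (Chernozhukov et al., 2017, Proposition 2.1.) Take $N$ i.i.d. centered vectors in $\mathbb R^J$ whose entries have variances in $[1/2,2]$ and are bounded by $B\ge1$. Uniformly over hyperrectangles, the law of their normalized sum is within $C(B^2\log^7(JN)/N)^{1/6}$ of the Gaussian law with the same covariance.

**Proof of Theorem 4.3(i)–(ii).** Put $g_\delta=P_Kw_\delta/\sqrt{v(\delta)}$. On $D$, the bias in Lemma A.3 is $O(K^{-s-1/2})=O(n^{-1/2})$. By (A.9), uniformly on $D$,
$$\sqrt{n/v(\delta)}\,(\hat\psi(\delta)-\psi(\delta))=\vartheta_n\mathbb G(g_\delta)+O_P(1).$$
Lemma A.2 applies to $\sigma\sqrt f\,g_\delta$. Together with (A.6), it shows that $\mathbb G(g_\delta)$ has covariance of the form (A.3). The summands satisfy $|\zeta_i(g_\delta)|\le\ell_nn^{7/24}=o(\sqrt N)$, so Lindeberg's theorem gives (i).

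By (A.1) and Lemma A.1(i),
$$\|g_\delta-g_{\delta'}\|_2^2\le CK\|g_\delta-g_{\delta'}\|_1^2\le CK|\delta-\delta'|.$$
Thus (a) applies to the Gaussian process with the covariance of $\mathbb G(g_\delta)$. After division by $\sqrt{\log K}$, (b) applies on the net, with $B^2/N\le\ell_nn^{-1/6}$. This proves (ii). ∎

For the lower bound, the Hölder constraint requires a bounded prior, so the posterior is not Gaussian. We couple it with a Gaussian field and show that the coupling error is bounded at the point where that field is largest.

**Proof of Theorem 4.3(iii).** *Step 1: coefficients.* Fix an integer $Q$. The functions $x_1>x_2$ are continuous and strictly increasing in $\delta$. We can therefore choose closed intervals $D_1,\dots,D_Q\subset D$ of positive length such that the sets $x_1(D_l)\cup x_2(D_l)$ have disjoint open neighborhoods $O_l\subset(-c,c)$.

Take compactly supported orthonormal wavelets $\varphi_{jk}$, $j\ge0$, of class $C^{\lceil s\rceil+1}$. Let $K=2^J\asymp n^{1/(2s+1)}$ and $\beta_{jk}(\delta)=\int\chi_\delta\varphi_{jk}$. Lemma A.1(i) gives $\|\chi_\delta(\cdot-y)-\chi_\delta\|_1\le C\sqrt{|y|}$. As wavelets integrate to zero, this implies
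$$\sum_k|\beta_{jk}(\delta)|\le C\quad\text{for every }j.\tag{A.11}$$
The wavelet expansion of $\chi_\delta$ up to level $J$, including its scaling terms, consequently satisfies the hypotheses of Lemma A.2.

Let $I_l$ contain the indices $i=(j,k)$ with $j\le J$ whose wavelet is supported in $O_l$, and let $I=\bigcup_lI_l$. For $\delta\in D_l$, the remaining coefficients up to level $J$ have a bounded sum of squares. For any fixed number of coarse levels this follows from (A.11). At finer levels, the remaining wavelets are supported where $\chi_\delta$ is bounded, by (A.4), and Bessel's inequality applies. Parseval's identity now gives
$$\sum_{i\in I_l}\beta_i(\delta)\beta_i(\delta')=-\log(|\delta-\delta'|\vee K^{-1})+O(1),\qquad\delta,\delta'\in D_l.\tag{A.12}$$

*Step 2: a sequence model.* In (2), take
$$g=\frac{\sigma_0}{\sqrt{n'f}}\sum_{i\in I}\theta_i\varphi_i,$$
where the $\theta_i$ are independent and uniform on $[-B_i,B_i]$, with $B_{jk}=\varepsilon2^{J-j}$. Level $j$ has Hölder norm at most $C\varepsilon2^{-(J-j)(s-1/2)}$, so $\|g\|_{\Lambda^s}\le1$ for small $\varepsilon$. Moreover,
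$$\sqrt{n'/v(\delta)}\,\psi(\delta)=\sum_{i\in I}\beta_i(\delta)\theta_i.$$

As in Reiß (2008), we pass to Gaussian coefficients. Given the design, the least squares estimate of $\theta$ is sufficient and has law $N(\theta,\hat\Sigma^{-1})$, where $\hat\Sigma$ is the empirical Gram matrix of the $\varphi_i/\sqrt f$. Since $\mathbb E\|\hat\Sigma-\mathrm{Id}\|_F^2\le CK^2/n\to0$, this law approaches $N(\theta,\mathrm{Id})$ in total variation, uniformly in $\theta$.

We may thus assume that $y=\theta+z$ is observed, with $z$ standard normal. Conditionally on any auxiliary randomization, the normalized error of an estimator is
$$\xi(\delta;y)+\sum_{i\in I}\beta_i(\delta)z_i\tag{A.13}$$
for some function $\xi$.

*Step 3: coupling.* Given $y$, the $z_i$ are independent standard normals conditioned on $|y_i-z_i|\le B_i$. We construct this law as follows. Let $(\theta'',z'')$ be distributed as $(\theta,z)$, set $y=\theta''+z''$, and draw an independent standard normal vector $z'$. Put $z_i=z_i'$ if $|y_i-z_i'|\le B_i$, and $z_i=z_i''$ otherwise. Then $(y,z)$ has the required law.

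Given $z'$ and $z''$, the second case has probability at most $|z_i''-z_i'|/(2B_i)$. Therefore
$$\mathbb E\big[|z_i-z_i'|\ \big|\ z'\big]\le\frac{1+z_i'^2}{2B_i}.\tag{A.14}$$
Let $F_l(\delta)=\sum_{i\in I_l}\beta_i(\delta)z_i'$. Let $\delta_l$ be the first maximizer of $|F_l|$ on an equispaced grid of $K+1$ points in $D_l$. By (A.12) and (a), $|F_l(\delta_l)|=M_n+O_P(1)$.

*Step 4: the coupling error at the maximizer.* Put $\omega_i(\delta)=|\beta_i(\delta)|/B_i$. By (A.11), $\sum_i\omega_i(\delta)\le C$ and $\omega_{jk}(\delta)\le C2^{j-J}$. We claim that
$$\Xi_l:=\sum_{i\in I_l}\omega_i(\delta_l)\,z_i'^2=O_P(1).\tag{A.15}$$
Draw independent random signs $\varsigma_i$, and set $H(\delta)=\sum_{i\in I_l}\varsigma_i\sqrt{\omega_i(\delta)}\,z_i'$. For fixed signs, $H$ has bounded variance, and (A.11) gives
$$|\mathrm{Cov}(F_l(\delta),H(\delta'))|\le C\sum_{j\le J}2^{(j-J)/2}\le C.$$
So (a) applies to $F_l+H$ on the grid, with constants that do not depend on the signs.

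Now fix $z'$ instead. Then $H(\delta_l)$ is a Rademacher sum with variance $\Xi_l$. By the Paley–Zygmund inequality and symmetry, with probability at least $3/32$ it has the sign of $F_l(\delta_l)$ and absolute value at least $\sqrt{\Xi_l}/2$. Hence
$$\tfrac3{32}\,\mathbb P\big(|F_l(\delta_l)|\ge M_n-u,\ \Xi_l\ge16u^2\big)\le\mathbb P\big(\max|F_l+H|\ge M_n+u\big)\le Ce^{-u/C},$$
which proves (A.15).

By (A.14) and the conditional Markov inequality, $\sum_{i\in I_l}\beta_i(\delta_l)(z_i-z_i')=O_P(1)$. The $z_i$ with $i\notin I_l$ are standard normal and independent of $\delta_l$, so Step 1 gives $\sum_{i\in I\setminus I_l}\beta_i(\delta_l)z_i=O_P(1)$. At $\delta_l$, the error (A.13) therefore equals
$$\xi(\delta_l;y)+F_l(\delta_l)+O_P(1).$$

*Step 5: signs.* Reversing the sign of $(z_i')_{i\in I_l}$ preserves the joint law of $(y,z')$ and leaves $\delta_1,\dots,\delta_Q$ unchanged. Given $y$ and these points, the signs of the $F_l(\delta_l)$ are thus independent and fair.

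With probability at least $1-2^{-Q}$, some $l$ has $\xi(\delta_l;y)F_l(\delta_l)\ge0$. On this event the supremum of the absolute error is at least $M_n-O_P(1)$, with a remainder that does not depend on the estimator. Replacing $n'$ by $n$ changes $M_n$ by $o(1)$. The prior average of $P(\mathcal L_n(\tilde\psi)\le M_n-u_n)$ is therefore at most $2^{-Q}+o(1)$, uniformly over estimators. Since $Q$ is arbitrary, (iii) follows. ∎

### A.6 Corollary 4.1

**Proof of Corollary 4.1.** For large $n$, the points $a_\nu$ and $x_\nu$ lie in inner cells. Let $x$ belong to an inner cell $I$, and condition as in Step 1 of Lemma A.3. For $j=0,1,2$, the variable $|I|^{-1}V_t^j\,\mathbb I\{\hat e_t\in I\}$ has mean $f(x)\,\mathbb E[V_t^j\mid e_t=x]+O(\ell_n/K)$.

By (A.5), its sample average is within $\ell_n\sqrt{K/n}$ of its mean, simultaneously over cells and with high probability. Hence $\sup_D|\hat v/v-1|=o_P(1/\log n)$, and the first claim follows from Theorem 4.3(ii). The second follows by applying Theorem 4.3(iii) to the midpoint of the band. ∎
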